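# Local Inverse M-Kernels: Non-Negative Kernel Approximation in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel expansion can be kept non-negative by one linear inequality per data point when its Gram matrices, after a diagonal shift, are inverse M-matrices. In dimension $d\ge2$ the known shift for exponential kernels grows linearly with the number of points. We ask whether the shift needs to count all the points, or only the nearby ones. For the Cauchy class $(1+|x|^\gamma)^{-\beta/\gamma}$, we prove that a shift proportional to the local number of points suffices on every design if and only if $\beta>d-2$. No Gaussian or Matérn kernel has this property. In the same range, well-separated designs need no shift, and if $\gamma\le1$, the kernel interpolant of non-negative data is non-negative everywhere. As the bandwidth shrinks, these approximators converge for every continuous target if and only if $\beta\le d$. Thus standard radial kernels give linear universal approximators of non-negative functions on scattered data in every dimension.

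## 1 Introduction

Kernel regression and interpolation can return negative values from non-negative data. Kim [1] showed that inverse M-matrices provide a remedy that keeps the model linear. If the Gram matrix $K$ of any $N$ points becomes an inverse M-matrix after adding $s(N)I$, then $N$ linear constraints make a kernel expansion non-negative everywhere. On the line, the exponential kernel has $s(N)=0$ and gives a universal approximator. In higher dimensions, [1] obtains $s(N)=N-3$ from a theorem of Johnson and Smith [3], and observes that so large a shift removes most of the benefit.

That shift charges each point for all the others, however distant they are. We ask which kernels allow a point to be charged only for its neighbours. Fast decay might seem helpful here, but the exponential kernel needs the full shift $N-3$ even on arbitrarily well-separated designs. The kernels that work have heavy tails.

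Throughout, $d\ge2$. Unless stated otherwise, $k$ belongs to the Cauchy class [4]:

$$k(x)=(1+|x|^\gamma)^{-\beta/\gamma},\qquad 0<\gamma\le2,\quad\beta>0,\qquad a:=d-\beta. \tag{1}$$

We establish three sharp thresholds.

| Property | Holds exactly when |
|---|---|
| A shift proportional to the local point count suffices (Theorem 1) | $\beta>d-2$ |
| Interpolation on sufficiently separated designs preserves non-negativity (Theorem 2) | $\beta>d-2$ and $\gamma\le1$ |
| The resulting approximators converge for every continuous target (Theorem 3) | in addition, $\beta\le d$ |

For example, $(1+|x|)^{1-d}$ has all three properties in every dimension. The familiar kernel $(1+|x|^2)^{-1}$ admits a local shift for $d=2,3$, but not for $d\ge4$.

Section 2 reviews the background. Section 3 presents the main results, Section 4 gives an explicit example and counterexamples, and Section 5 discusses limitations.

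## 2 Background

### 2.1 Inverse M-Kernel Models

For a design $X=(x_1,\dots,x_N)$ in $\mathbb R^d$, write $K=[k(x_i-x_j)]_{ij}$ and $\mathbf k(x)=(k(x-x_j))_j$. The kernels (1) are scale mixtures of Gaussians. They are therefore strictly positive definite and have positive Fourier transforms.

Given a non-negative diagonal matrix $D=\operatorname{diag}(D_j)$ with $K+D$ invertible, consider the model

$$f=\mathbf k(\cdot)^\top\alpha,\qquad (K+D)\alpha\ge0. \tag{2}$$

The model in [1] has scalar $D$. Equivalently, $f=\sum_jy_j\ell_j$ with $y\ge0$, where

$$\ell(x)=(K+D)^{-1}\mathbf k(x)$$

is the vector of ridge regression, or kriging, weights. We call $(X,D)$ *admissible* if

$$\ell_j(x)\ge0,\qquad\sum_j\ell_j(x)\le1\qquad\text{for all }x\in\mathbb R^d\text{ and all }j.$$

A design is *$R$-separated* if its pairwise distances are at least $R$.

### 2.2 Related Work

The closest results are [1] and [3]. The connection between inverse M-matrices, diagonal shifts and Markov chains is developed in [5]. Other approaches to non-negativity use quadratic models [9], impose constraints on the weights [11], or normalize inverse distances [10]. Here the ordinary kernel weights are already non-negative.

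The exponent $d-2$ comes from classical potential theory: the Riesz kernels $|x|^{-\beta}$ satisfy the domination principle for $d-2\le\beta<d$ [6]. They are infinite on the diagonal, so that principle does not apply to Gram matrices. For the Cauchy class, the endpoint $\beta=d-2$ in fact fails.

Buhmann [7] showed that convergence of radial interpolation on grids, with bandwidth proportional to the spacing, is governed by the singularity of $\hat k$ at zero. Hangelbroek, Narcowich and Ward [8] bounded Lebesgue constants for Sobolev kernels on quasi-uniform designs. These results do not give non-negative weights. We know of no earlier non-negativity theorem for a convergent radial kernel scheme that holds uniformly over scattered designs in $d\ge2$.

Our proof uses two existing devices: equivalent kernels [1, 12, 13], and invariant cones of functions with controlled relative oscillation, as in [14].

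### 2.3 M-Matrix Theory

An invertible, entrywise non-negative matrix is an *inverse M-matrix* if its inverse has non-positive off-diagonal entries. We denote this class by $\mathcal M^{-1}$. For a symmetric member of the class, [2] and [1, Lemma 1] give the entrywise inequalities

$$\begin{pmatrix}Q_1&Q_3^\top\\Q_3&Q_2\end{pmatrix}\in\mathcal M^{-1}\quad\Longrightarrow\quad Q_2^{-1}Q_3\ge0,\qquad Q_1-Q_3^\top Q_2^{-1}Q_3\ge0. \tag{3}$$

## 3 Local Inverse M-Kernels

Partition $\mathbb R^d$ into the cells $m+[0,1)^d$, $m\in\mathbb Z^d$. Let $n_j$ be the number of design points in the cell of $x_j$, counted with multiplicity.

**Definition 1.** A kernel is a *local inverse M-kernel* if there is a constant $s$ such that $K+s(\max_jn_j)I\in\mathcal M^{-1}$ for every finite design.

### 3.1 Equivalent Kernels and a Maximum Principle

We treat $k$ together with a family of smoothed rescalings. Fix a smooth radial function $0\le\chi\le1$ that equals one on $|x|\le1/4$ and vanishes on $|x|\ge1/2$. For $L\ge1$, put

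$$k_L(x)=L^\beta k(Lx)=(L^{-\gamma}+|x|^\gamma)^{-\beta/\gamma},\qquad\kappa_L=\chi+(1-\chi)k_L.$$

Let $\mathcal K=\{k\}\cup\{\kappa_L:L\ge1\}$. The members of $\mathcal K$ have integrable Fourier transforms (Appendix A).

**Lemma 1** (Positive equivalent kernels). *Let $\beta>d-2$. There are $\lambda,A>0$ such that each $\kappa\in\mathcal K$ has a bounded, continuous, positive function $h$ satisfying*

$$\kappa=h+\lambda h*\kappa,\qquad\lambda\int h\le1,$$

$$|h(x)-h(x')|\le\omega(|x-x'|)\,h(x)\qquad\text{for }|x-x'|\le\sqrt d.$$

*Here $\omega(t)=A$ for $\kappa=k$, and $\omega(t)=At$ for $\kappa=\kappa_L$.*

The proof is in Appendix A. The next lemma transfers this positivity from Lebesgue measure to every finite design. Let $\mathcal P$ be the convex cone of bounded continuous functions $u\ge0$ such that

$$|u(x)-u(x')|\le3\omega(|x-x'|)\,u(x)\qquad\text{for }|x-x'|\le\sqrt d.$$

**Lemma 2** (Maximum principle). *Let $\beta>d-2$. There is $s=s(d,\beta,\gamma)$ with the following property. Take any $\kappa\in\mathcal K$, any design, any $D_j\ge sn_j$, and*

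$$u=c_0+\sum_j\alpha_j\kappa(\cdot-x_j),\qquad c_0\ge0,\quad\alpha\in\mathbb R^N.$$

*If $y_j:=u(x_j)+D_j\alpha_j\ge0$ for all $j$, then $u\in\mathcal P$.*

*Proof.* Set $M=1+3A\sqrt d$ and $s=2M^2/\lambda$. Define the linear operator

$$Tv=\lambda h*v-\sum_jD_j^{-1}v(x_j)h(\cdot-x_j).$$

Let $v\in\mathcal P$. For $z$ in the cell $C_j$ of $x_j$, we have $v(x_j)\le Mv(z)$ and $h(x-x_j)\le Mh(x-z)$. Hence

$$\sum_jD_j^{-1}v(x_j)h(x-x_j)\le\sum_j\frac{M^2}{sn_j}\int_{C_j}h(x-z)v(z)\,dz\le\frac\lambda2(h*v)(x).$$

It follows that $\frac\lambda2h*v\le Tv\le\lambda h*v$. Both terms of $Tv$ inherit the oscillation bound of $h$, so

$$|Tv(x)-Tv(x')|\le\tfrac32\omega(|x-x'|)\,\lambda(h*v)(x)\le3\omega(|x-x'|)\,Tv(x).$$

Thus $T\mathcal P\subset\mathcal P$.

Lemma 1 and the identity $\alpha_j=(y_j-u(x_j))/D_j$ give $u=Tu+b$, where

$$b=c_0\Big(1-\lambda\int h\Big)+\sum_jD_j^{-1}y_jh(\cdot-x_j)\in\mathcal P.$$

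Iterating, we obtain

$$u=\sum_{i<m}T^ib+c_0T^m1+\sum_j\alpha_jT^m[\kappa(\cdot-x_j)].$$

The first two terms belong to $\mathcal P$. Since $\kappa=h+\lambda h*\kappa\in\mathcal P$, we also have

$$0\le T^m[\kappa(\cdot-x_j)]\le\big((\lambda h)^{*m}*\kappa\big)(\cdot-x_j).$$

The right side tends to zero by dominated convergence, because $\hat\kappa\in L^1$ and $|\lambda\hat h(\xi)|<1$ for $\xi\ne0$. The inequalities defining $\mathcal P$ pass to pointwise limits, so $u\in\mathcal P$. ■

### 3.2 Models with a Local Shift

**Theorem 1** (Condition for locality). *The following are equivalent.*

1. *$\beta>d-2$.*
2. *There is $s=s(d,\beta,\gamma)>0$ such that, for every design and all $D_j\ge sn_j$, we have $K+D\in\mathcal M^{-1}$ and $(X,D)$ is admissible.*
3. *$k$ is a local inverse M-kernel.*
4. *For some $R>0$ and $\sigma\ge0$, we have $K+\sigma I\in\mathcal M^{-1}$ on every finite subset of $R\mathbb Z^d$.*

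*Proof.* Assume (1), and apply Lemma 2 with $\kappa=k$. Taking $c_0=0$ and $\alpha=(K+D)^{-1}e_i$ gives $u=\ell_i\ge0$. It also gives

$$\alpha_j=-u(x_j)/D_j\le0\qquad(j\ne i),$$

so $K+D\in\mathcal M^{-1}$. Taking $c_0=1$ and $\alpha=-(K+D)^{-1}\mathbf 1$ gives $1-\sum_j\ell_j\ge0$. This proves (2).

The implications (2)⇒(3)⇒(4) are immediate. Appendix B proves (4)⇒(1). ■

### 3.3 Models without a Shift

A cusp at the origin acts as a built-in diagonal shift.

**Theorem 2** (Non-negative interpolation). *If $\beta>d-2$, there is $R=R(d,\beta,\gamma)$ such that $K\in\mathcal M^{-1}$ for every $R$-separated design. There is an $R$ for which $(X,0)$ is admissible on every $R$-separated design if and only if $\beta>d-2$ and $\gamma\le1$.*

*Proof.* Let $\beta>d-2$, and put $R=L\sqrt d$ with $L$ large. After rescaling, the kernel is $k_L$ and the design is $\sqrt d$-separated, so $n_j=1$.

The function $\varphi=k_L-\kappa_L=\chi(k_L-1)$ is supported in $|x|\le1/2$. For large $L$, we have $\varphi\ge0$ and $S:=\varphi(0)=L^\beta-1\ge s$. The Gram matrix of $k_L$ is that of $\kappa_L$ plus $SI$. Lemma 2 therefore shows, exactly as in Theorem 1, that it belongs to $\mathcal M^{-1}$.

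Now let $\gamma\le1$. Suppose that

$$f=c_0+\sum_j\alpha_jk_L(\cdot-x_j),\qquad c_0\ge0,$$

is non-negative on $X$. By Lemma 2, $u=f-\sum_j\alpha_j\varphi(\cdot-x_j)$ belongs to $\mathcal P$. Outside the disjoint balls $B(x_j,1/2)$ we have $f=u\ge0$. If $x=x_j+v$ with $t=|v|\le1/2$, then

$$f(x)=u(x)+\big(f(x_j)-u(x_j)\big)\frac{\varphi(v)}S\ge u(x)\Big(1-(1+3At)\frac{\varphi(v)}S\Big).$$

Since $\gamma\le1$,

$$\varphi(v)/S\le k(Lv)\le(1+Lt)^{-\beta}.$$

For large $L$, we have $(1+Lt)^\beta\ge1+3At$ on $[0,1/2]$. Hence $f\ge0$ everywhere. Applying this to $\ell_i$ and to $1-\sum_j\ell_j$ proves admissibility.

Conversely, suppose that the weights are non-negative on every $R$-separated design. Block inversion gives

$$(K^{-1})_{ij}=-(K^{-1})_{ii}\,\ell_j^{X\setminus\{x_i\}}(x_i)\le0\qquad(i\ne j).$$

Theorem 1 then yields $\beta>d-2$. On the design $\{0,z\}$ with $|z|=R$, the weight of $z$ is a positive multiple of $k(x-z)-k(z)k(x)$. If $\gamma>1$, this function vanishes at zero and has non-zero gradient there, so it changes sign. ■

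**Corollary 1** (Exact representer theorem). *Let $\beta>d-2$ and $\gamma\le1$, and let $X$ be $R$-separated with $R$ as in Theorem 2. For any loss $\mathcal L$ and $r\ge0$,*

$$\inf_{f\in\mathcal H_k,\ f\ge0\text{ on }\mathbb R^d}\big\{\mathcal L(f|_X)+r\|f\|_{\mathcal H_k}^2\big\}=\inf_{K\alpha\ge0}\big\{\mathcal L(K\alpha)+r\alpha^\top K\alpha\big\},$$

*where $\mathcal H_k$ is the reproducing kernel Hilbert space of $k$.*

*Proof.* Every $\alpha$ with $K\alpha\ge0$ defines a feasible function. The interpolant of a feasible $f$ has such coefficients, the same loss, and no larger norm. ■

### 3.4 Linear Universal Approximation

Let $\beta>d-2$ and $Z=[0,1]^d$. Use the kernel $k(\cdot/\tau)$ and cells of side $\tau\le1$. Fix $\rho$, and let $X_\tau\subset Z$ be designs such that every point of $Z$ is within $\rho\tau$ of $X_\tau$. We consider two admissible schemes:

- **Ridge:** $D_j=sn_j$, with no further restriction on the design.
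- **Interpolation:** $D=0$, with $\gamma\le1$ and $X_\tau$ being $R\tau$-separated.

Here $s$ and $R$ come from Theorems 1 and 2. Put $g_\tau=\sum_jg(x_j)\ell_j$. If $g\ge0$, then $g_\tau$ belongs to the model (2) and is non-negative everywhere.

**Theorem 3** (Condition for universality). *For either scheme, $g_\tau\to g$ uniformly on $Z$ for every $g\in C(Z)$ if and only if $\beta\le d$. If $\beta>d$, the constant one is not even a uniform limit of kernel expansions on $R\tau$-separated designs in $Z$ with $\tau\le1$.*

*Proof.* Rescale so that the bandwidth is one. The measure $\nu=\sum_jn_j^{-1}\delta_{x_j}$ gives mass one to each occupied cell. Thus $\nu(B(z,t))\lesssim(1+t)^d$ for all $z,t$. For $x\in Z/\tau$ and $t\le1/\tau$, we also have $\nu(B(x,t))\ge c_1t^d-C$.

*Convergence for $\beta\le d$.* Fix $x\in Z/\tau$ and $0<\eta\le1$. Put $r=\eta/\tau$ and $t_j=|x_j-x|$, and define

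$$U(t)=1+\int_0^t(1+v)^{a-1}dv,\qquad w_j=\frac{\mathbf 1_{\{t_j<r\}}}{n_jU(t_j)},\qquad F=\sum_jw_jk(\cdot-x_j).$$

The lower bound on $\nu$ and integration by parts give

$$F(x)\ge c_2\log U(r)-C,$$

which tends to infinity as $\tau\to0$.

To estimate $F(z)$, put $t=|z-x|$ and split the sum into three parts. We use $U(t)\gtrsim(1+t)^a$.

- The terms with $t_j\le t/2$ contribute at most $C(1+t)^{-\beta}(1+t)^{d-a}=C$.
- The terms with $t/2<t_j\le2t+2$ contribute at most $CU(3t+2)/U(t/2)\le C$.
- For $t_j>2t+2$, we have $|k(z-x_j)-k(x-x_j)|\lesssim t\,t_j^{-\beta-1}$. These terms contribute at most $F(x)+Ct\sum_{t_j>2t+2}n_j^{-1}t_j^{-d-1}\le F(x)+C$.

The last part vanishes when $t\ge r$. Therefore

$$F(z)\le F(x)\mathbf 1_{\{|z-x|<r\}}+C.$$

Every kernel expansion satisfies

$$F(x)=\ell(x)^\top(K+D)w=\sum_j\ell_j(x)\big(F(x_j)+D_jw_j\big). \tag{4}$$

Set $P(x,r)=\sum_{t_j<r}\ell_j(x)$. Since $D_jw_j\le s$, admissibility and (4) give $F(x)\le P(x,r)F(x)+C$. Hence $P(x,r)\to1$ uniformly in $x$. The approximation error is at most

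$$\sup_{|z-z'|\le\eta}|g(z)-g(z')|+2\|g\|_\infty\big(1-P(x,r)\big).$$

Letting $\tau\to0$ and then $\eta\to0$ proves convergence.

*Failure for $\beta>d$.* For the ridge scheme with $g=1$, the coefficients are $\alpha_j=(1-g_\tau(x_j))/(sn_j)$. Integrability of $k$ gives $\|g_\tau\|_\infty\le C\|1-g_\tau\|_{C(Z)}$, which rules out convergence.

For separated designs, put $Q=K^{-1}$ and $p=K\mathbf 1$, so that $1\le p_j\le C$. Since $Qp=\mathbf 1$ and $Q_{ij}\le0$ for $i\ne j$,

$$\sum_j|Q_{ij}|\le2Q_{ii}p_i\le C.$$

Here we used that a kernel with a positive continuous Fourier transform has Gram eigenvalues bounded below on $R$-separated sets [16, Theorem 12.3]. Any sequence of expansions converging to one on $Z$ therefore has bounded coefficients. Pass to a subsequence along which $\tau$ converges.

If its limit is positive, we obtain a finite expansion equal to one on $Z$. This expansion is real analytic off a finite set, whose complement is connected. It is thus identically one, contradicting its decay at infinity.

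If $\tau\to0$, rescaling about the centre of $Z$ gives a limit measure $\mu$, with bounded weights on a separated set, such that $k*\mu=1$. For $\psi\in C_c(\mathbb R^d)$, convolution with $k$ annihilates the bounded function $\psi*\mu-\int\psi/\int k$. Since $\hat k$ has no zeros, Wiener's Tauberian theorem shows that this function vanishes. Then $\mu$ is a non-zero multiple of Lebesgue measure, a contradiction. ■

**Theorem 4** (Rate). *Let $d-2<\beta<d$ and $0<\theta<\min(a,\gamma,1)$. If $g$ is $\theta$-Hölder, both schemes satisfy $|g_\tau-g|\le C\tau^\theta$ on each compact subset of the interior of $Z$.*

Appendix C contains the proof. With $N\asymp\tau^{-d}$ points, this is the optimal order $N^{-\theta/d}$ for the Hölder class. The kernel $(1+|x|)^{1-d}$ attains it for every $\theta<1$.

## 4 Examples

### 4.1 A Kernel with an Explicit Separation Constant

Smearing point charges over spheres, a device due to Onsager [15], gives an example with explicit constants.

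**Proposition 1.** *Let $d\in\{2,3\}$ and*

$$k_*(x)=\begin{cases}2-|x|,&|x|\le1,\\1/|x|,&|x|\ge1.\end{cases}$$

*This kernel is strictly positive definite, and $(X,0)$ is admissible for every $7$-separated design. The corresponding interpolation scheme converges uniformly for every $g\in C(Z)$.*

*Proof.* For the first two claims it suffices to work in $\mathbb R^3$. There $k_*=|\cdot|^{-1}*\varsigma*\varsigma$, where $\varsigma$ is the uniform probability measure on the sphere of radius $1/2$. Its Fourier transform $16\pi|\xi|^{-4}\sin^2(|\xi|/2)$ is positive almost everywhere.

Let $f=c_0+\sum_j\alpha_jk_*(\cdot-x_j)$, with $c_0\ge0$, be non-negative on $X$. Suppose that $\min f=-m<0$, and put $\tilde f=f+m$. On $B(x_j,6)$, the function

$$w=\tilde f-\alpha_j\big(k_*(\cdot-x_j)-\tfrac16\big)$$

is harmonic with non-negative boundary values. For $t=|x-x_j|\le1$, Harnack's inequality gives

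$$w(x)\ge\frac{1-t/6}{(1+t/6)^2}\,w(x_j)\ge(1-t/2)\,w(x_j).$$

Consequently,

$$\tilde f(x)=w(x)+\big(\tilde f(x_j)-w(x_j)\big)\Big(1-\frac{6t}{11}\Big)\ge\frac5{11}\tilde f(x_j)>0.$$

Outside the closed unit balls, $\tilde f$ is harmonic on a connected set and has a positive limit at infinity. By the strong minimum principle it cannot vanish there either. This contradiction proves admissibility.

The convergence proof in Theorem 3 uses only admissibility, $k\asymp(1+|x|)^{-\beta}$, and $|\nabla k|\lesssim|x|^{-\beta-1}$ for $|x|\ge1$. It applies to $k_*$ with $\beta=1$. ■

For $d=3$, this kernel attains the endpoint $\beta=d-2$ that the Cauchy class misses.

### 4.2 Light-Tailed Kernels

**Proposition 2.** *For $d\ge2$, no Gaussian or Matérn kernel satisfies condition (4) of Theorem 1. For the product exponential kernel $e^{-\|x\|_1}$, a shift valid on all $R$-separated $N$-point designs must be at least $N-3$, whatever $R$ is.*

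*Proof.* Suppose that condition (4) holds, and write $k(t)$ for the radial profile. Take the points $\pm Te_1$, with $T\in R\mathbb N$ large, and all $z\in R\mathbb Z^d$ with $z_1=0$ and $|z|\le\sqrt T$. The Gram matrix of the points $z$ has bounded norm. The second inequality in (3) therefore gives

$$k(2T)\gtrsim T^{(d-1)/2}k(T+1)^2.$$

This is false for Gaussians. It is also false for a Matérn kernel of smoothness $\nu>0$, since then $k(t)\asymp t^{\nu-1/2}e^{-t}$ at infinity.

For the product kernel, take $0$, $Te_1+Te_2$, and $N-2$ points $t_ie_1+(T-t_i)e_2$ with $0\le t_i\le T$. If $K'$ is the Gram matrix of the latter points and $\sigma$ is the shift, (3) gives

$$\mathbf 1^\top(K'+\sigma I)^{-1}\mathbf 1\le1.$$

Letting the spacings tend to infinity yields $(N-2)/(1+\sigma)\le1$. ■

## 5 Discussions

For heavy-tailed kernels, the cost of non-negativity is set by local crowding. For independent samples from a density bounded above and below on $Z$, with $N\tau^d/\log N\to\infty$, the required shift is $O(N\tau^d)$ with probability tending to one. This is $o(N)$ as $\tau\to0$. On separated designs, Theorem 2 gives more: the constraint $K\alpha\ge0$ describes exactly the non-negative functions in the kernel span, and every non-negative data vector can be interpolated.

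**Future Work and Limitations.** The bandwidth must shrink as the design is refined, so Theorem 2 does not give a strict inverse M-kernel in the sense of [1]. Except in Proposition 1, we do not compute $s$ or $R$, and for $d-2<\beta\le d$ their existence rests on a compactness argument. We have not run numerical experiments. Explicit constants, and a characterization of local inverse M-kernels beyond the Cauchy class, remain open.

## A Proof of Lemma 1

We use the convention $\hat f(\xi)=\int f(x)e^{-ix\cdot\xi}dx$, extended to tempered distributions.

### A.1 Fourier Estimates

The following fact is standard.

**Lemma 3.** *Let $0\le\mu<d$ and $\mu'\ge0$. Suppose that a family of functions, smooth off zero, satisfies*

$$|\partial^mF(x)|\le C_m|x|^{-|m|}\big(|x|^{-\mu}+|x|^{\mu'}\big)$$

*for all multi-indices $m$, with common constants. Then their Fourier transforms are bounded in $C^\infty_{\rm loc}(\mathbb R^d\setminus\{0\})$. Pointwise convergence within the family implies convergence of the transforms in this space.*

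*Proof.* Split $F=\chi F+(1-\chi)F$. The first term has compact support and an integrable majorant. For the second, multiply by any monomial and apply a sufficiently high power of the Laplacian, which again gives an integrable majorant. The derivatives converge pointwise by Arzelà–Ascoli. Dominated convergence proves the claim. ■

All estimates below are uniform over $\kappa\in\mathcal K$. These functions are radial, satisfy $\kappa(0)=1$, and obey

$$\kappa\asymp(1+|x|)^{-\beta},\qquad|\partial^m\kappa(x)|\lesssim|x|^{-|m|}\min(|x|^\gamma,|x|^{-\beta})\quad(|m|\ge1).$$

Also, $r^\beta\kappa(rx)\to|x|^{-\beta}$ for $x\ne0$ as $r\to\infty$.

Applying Lemma 3 to $r^\gamma(\kappa(x/r)-1)$, $r\ge1$, gives

$$|\partial^m\hat\kappa(\xi)|\lesssim|\xi|^{-d-\gamma-|m|}\qquad(|\xi|\ge1). \tag{5}$$

For $\kappa_L$, which is constant near zero, we may replace $\gamma$ by $2$ in (5). In particular, $\hat\kappa\in L^1$ when $\beta>d$.

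Now let $0\le a<d$. The transform of $-ix|x|^{-\beta}$ is $-c\,\xi|\xi|^{-a-2}$ for a constant $c>0$, including when $a=0$. Put

$$V(r)=\int_1^rt^{a-1}dt,\qquad V_+=\max(V,0).$$

Applying Lemma 3 to $x_ir^\beta\kappa(rx)$, $r\ge1$, and using (5), we obtain

$$|\partial^m\hat\kappa(\xi)|\lesssim|\xi|^{-a-|m|}\qquad(\xi\ne0,\ |m|\ge1), \tag{6}$$

and $\nabla_\xi[r^{-a}\hat\kappa(\xi/r)]\to-c\,\xi|\xi|^{-a-2}$ locally uniformly off zero. Radial integration gives

$$r^{-a}\big(\hat\kappa(\xi/r)-\hat\kappa(e_1/r)\big)\longrightarrow cV(1/|\xi|)\qquad(r\to\infty), \tag{7}$$

$$\hat\kappa(\xi)=(c+o(1))V(1/|\xi|)\qquad(\xi\to0). \tag{8}$$

By (5) and (8), these functions have a common integrable majorant. The distribution $\hat\kappa$ has no additional part supported at zero, since $\kappa$ vanishes at infinity.

### A.2 The Case $\beta>d$

The function $w=(1+|x|)^{-\beta}$ satisfies $w*w\lesssim w$. For small $\lambda$,

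$$h=\sum_{m\ge0}(-\lambda)^m\kappa^{*(m+1)}=\kappa+O(\lambda w)\asymp w.$$

For $\kappa_L$ we also have $|\nabla h|\lesssim w$. Finally, $\lambda\int h=\lambda\hat\kappa(0)/(1+\lambda\hat\kappa(0))<1$. These facts prove the lemma in this case.

### A.3 The Case $d-2<\beta\le d$

Here $0\le a<2$. By (5) and (8), there is $\lambda_0\in(0,1]$ such that

$$\tfrac12\le1+\lambda\hat\kappa(\xi)\asymp1+\lambda V_+(1/|\xi|)\qquad(0<\lambda\le\lambda_0). \tag{9}$$

Define the bounded continuous function $h$ by $\hat h=\hat\kappa/(1+\lambda\hat\kappa)\in L^1$.

*Step 1: the far field.* We claim that there is $r_0$ such that $h(x)>0$ and $|\nabla h(x)|\le h(x)$ whenever $|x|\ge r_0$ and $\lambda\le\lambda_0$.

Otherwise, take a sequence of counterexamples $(\kappa,\lambda,x)$ with $r=|x|\to\infty$. We suppress the sequence index. Put $u=\hat\kappa(e_1/r)$, which is eventually positive. Passing to a subsequence, assume that $\lambda u/(1+\lambda u)\to q\in[0,1]$. Define

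$$H(z)=r^\beta(1+\lambda u)^2h(rz),\qquad E(\xi)=r^{-a}\big(\hat\kappa(\xi/r)-u\big),\qquad W(\xi)=\frac{1+\lambda u}{1+\lambda\hat\kappa(\xi/r)}.$$

Direct calculation shows that $\hat H-EW$ is constant. Hence $H$ agrees off zero with the inverse transform of $EW$.

We check the hypotheses of Lemma 3. Fix $\mu\in(a,d)$. Since $E$ vanishes on the unit sphere, (6) gives

$$|\partial^mE|\lesssim|\xi|^{-|m|}\big(|\xi|^{-\mu}+|\xi|\big).$$

The bound $|\xi|^{-a}\lesssim1+V_+(1/|\xi|)$, together with (6) and (9), gives $|\partial^mW|\lesssim|\xi|^{-|m|}W$. Moreover, (9) and the identity

$$V(r)=V(|\xi|)+|\xi|^aV(r/|\xi|)$$

give $W\lesssim1+|\xi|^2$. Thus Lemma 3 applies to $EW$ with $\mu'=3$. By (7) and (8), its pointwise limit is

$$G(\xi)=\frac{cV(1/|\xi|)}{1-q+q|\xi|^{-a}}.$$

The inverse transform of $G$ is strictly positive off zero in every case:

- If $a=0$ or $q=0$, it equals $|z|^{-\beta}$.
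- If $a>0$ and $0<q<1$, then
 $$G(\xi)=\frac c{a(1-q)}\left(\int_0^\infty e^{-qt}e^{-(1-q)t|\xi|^a}dt-1\right).$$
 The integral is the transform of a mixture of positive isotropic $a$-stable densities.
- If $a>0$ and $q=1$, then $G=(c/a)(1-|\xi|^a)$. Since $a<2$, its inverse transform off zero is a positive multiple of $|z|^{-d-a}$.

Therefore $H$ converges in $C^1$ near the unit sphere to a positive function. Eventually $h(x)>0$ and $|\nabla h(x)|/h(x)=O(1/r)$, a contradiction.

*Step 2: the near field.* We have

$$|\hat h-\hat\kappa|\le|\hat\kappa|\min(1,2\lambda|\hat\kappa|).$$

Dominated convergence gives $\sup_{\kappa\in\mathcal K}\|h-\kappa\|_\infty\to0$ as $\lambda\to0$. Fix $\lambda$ so small that $h\asymp1$ on $|x|\le r_0+2\sqrt d$. For $\kappa_L$, the strengthened form of (5) also bounds $\|\nabla h\|_\infty$. Together with Step 1, this proves positivity and both oscillation bounds.

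Finally, $\lambda\hat h\le1$. Testing against $e^{-\varepsilon|x|^2}$ and letting $\varepsilon\to0$ gives $\lambda\int h\le1$. The convolution identity follows from $\hat\kappa=\hat h+\lambda\hat h\hat\kappa$. ■

## B Necessity in Theorem 1

Suppose that condition (4) holds with $\beta\le d-2$, so that $2\le a<d$. On $\mathbb Z^d$, define $b(n)=k(Rn)+\sigma\mathbf 1_{\{n=0\}}$.

Let $p^M$ be the weights for predicting at zero from $\{Rj:0<|j|\le M\}$ with shift $\sigma$, extended by zero. They are even in $j$, and non-negative by (3). For some $v_M\in[0,b(0)]$,

$$(p^M*b)(n)=b(n)-v_M\mathbf 1_{\{n=0\}}\qquad(|n|\le M).$$

In particular, $\sum_jp_j^Mb(j)\le b(0)$. Pass to a subsequence along which $p^M\to p$ pointwise and $v_M\to v$. Consider the defect

$$\Delta(n)=b(n)-v\mathbf 1_{\{n=0\}}-(p*b)(n)=\lim_{J\to\infty}\lim_{M\to\infty}\sum_{|j|>J}p_j^Mb(n-j).$$

It does not depend on $n$, because $b(n-j)/b(j)\to1$ as $|j|\to\infty$. Since $0\le\Delta(n)\le b(n)\to0$, it vanishes. Thus

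$$b=v\mathbf 1_{\{0\}}+p*b.$$

Dividing by $b(n)$ and applying Fatou's lemma as $|n|\to\infty$ gives $\sum_jp_j\le1$.

The numbers $b(n)$ are the Fourier coefficients of the integrable periodic function

$$\mathcal S(\xi)=\sigma+R^{-d}\sum_{m\in\mathbb Z^d}\hat k\big((\xi+2\pi m)/R\big).$$

Hence $(1-\hat p)\mathcal S=v$. On a punctured neighbourhood of zero, (5) shows that $\mathcal S$ is continuous and equals $R^{-d}\hat k(\xi/R)+O(1)$. By (8), it tends to infinity at zero. Therefore $\sum_jp_j=1$, and

$$v/\mathcal S(\xi)=\sum_jp_j\big(1-\cos(j\cdot\xi)\big).$$

Since $p_0=0$, we have $v>0$. The inequality $1-\cos2t\le4(1-\cos t)$ now gives, for small $\xi\ne0$ and all $i\ge0$,

$$|\xi|^2\mathcal S(\xi)\ge|2^{-i}\xi|^2\,\mathcal S(2^{-i}\xi).$$

If $a>2$, the right side tends to infinity by (8), a contradiction.

If $a=2$, letting $i\to\infty$ gives $\hat k(\xi)\ge(c/2)|\xi|^{-2}-C$ near zero. Now $(c/2)|\xi|^{-2}$ is the transform of $|x|^{-\beta}$. Thus the non-negative function $|x|^{-\beta}-k(x)$ has a Fourier transform bounded above. Testing against wide Gaussians shows that it is integrable. However, it is asymptotic to $(\beta/\gamma)|x|^{-\beta-\gamma}$, and $\beta+\gamma\le d$. This is again a contradiction. ■

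## C Proof of Theorem 4

Rescale as in Theorem 3. Let $x$ be at distance at least $\eta/\tau$ from the boundary of $Z/\tau$, and choose $\theta<\theta'<\min(a,\gamma,1)$. We prove that

$$1-P(x,r)\lesssim r^{-\theta'}\qquad(1\le r\le\eta/\tau). \tag{10}$$

Put $R'=\max(R,\sqrt d)$. Enlarge the design to an infinite set $Y$ by adding the points of $R'\mathbb Z^d$ at distance more than $R'$ from the cube. This preserves the old cell counts and any required separation. Every point of $\mathbb R^d$ is within a bounded distance of $Y$.

Choose $\Psi\in C_c^\infty(B(0,1))$ with $0\le\Psi\le1$ and $\Psi(0)=1$. Then $\Psi=|\cdot|^{-\beta}*\psi$, where $\psi$ is a multiple of $(-\Delta)^{a/2}\Psi$ and $|\psi(y)|\lesssim(1+|y|)^{-d-a}$. With $\psi_r(y)=r^{-a}\psi((y-x)/r)$, we have

$$\Psi\big((z-x)/r\big)=\int|z-y|^{-\beta}\psi_r(y)\,dy.$$

For each $y$, select a nearest point of $Y$, and replace $|z-y|^{-\beta}$ by the average of $k(z-x_j)$ over the design points in that point's cell. The error in the integrand's kernel is $O(|z-y|^{-\beta-\theta'})$. Since $\beta+\theta'<d$,

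$$\sup_z\int|z-y|^{-\beta-\theta'}|\psi_r(y)|\,dy\lesssim r^{-\theta'}.$$

Truncating the integral to a sufficiently large ball gives an expansion $F=\sum_jw_jk(\cdot-x_j)$ on a finite design $X'$, with $X\subset X'\subset Y$, such that

$$\big\|F-\Psi((\cdot-x)/r)\big\|_\infty\lesssim r^{-\theta'},\qquad n_j|w_j|\lesssim r^{-a}.$$

Let $\ell'$ be the weights of the same scheme on $X'$. Admissibility and (4) give

$$\sum_{t_j<r}\ell'_j(x)\ge1-Cr^{-\theta'}.$$

All points in this sum belong to $X$. The rows of the weight equations indexed by $X$ give

$$\ell_j(x)=\ell'_j(x)+\sum_{x_i\in X'\setminus X}\ell'_i(x)\,\ell_j(x_i)\ge\ell'_j(x).$$

This proves (10). Summing over dyadic annuli bounds the approximation error by a constant times

$$\tau^\theta+\sum_{i\ge0:\ 2^i\le\eta/\tau}(2^i\tau)^\theta\,2^{-i\theta'}+\tau^{\theta'}\lesssim\tau^\theta.\qquad■$$
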